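\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Dep}{\mathcal{D}}

\title{Certifiably Robust ReLU Networks\\Are Quadratically Deeper Than Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose weight matrices have spectral norm at most one certifies its own robustness to adversarial noise. In this setting plain ReLU layers are usually replaced by sorting layers or residual blocks, although all three are now known to be universal. We determine what the replacement gains: a square root of the depth, for every target function. Every spectrally normalized ReLU network of depth $L$ is within $\epsilon$, on the unit ball, of an explicit spectrally normalized sorting or residual network of depth $\sqrt L/\epsilon^2$. Conversely, depth $K$ of the latter kind is simulated by ReLU depth $6K^2/\epsilon$. Neither bound depends on the dimension or the width. We also find the worst-case depth needed to certify a nearly optimal radius on $n$ points. It is $n^{1/2}$ with sorting and $n$ with ReLU, up to an arbitrarily small change in the exponent. The lower bounds hold at any width, the first for all coordinatewise $1$-Lipschitz activations and the second for all monotone ones.
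\end{abstract}

\section{Introduction}

Adversarial examples are often attributed to ReLU networks being too close to linear \cite{goodfellow}. Zhang, Yu, Lu and He \cite{zhang} found a collective form of this effect. For a two-layer network near its random initialization, the adversarial noises of a whole dataset are linearly separable, and the separator is the product of the weight matrices. They observed that the effect weakens, but does not disappear, when the network is fully trained.

The same closeness to linearity hampers a standard defense. If every weight matrix has spectral norm at most one, then the network $f$ is $1$-Lipschitz, and no perturbation shorter than $|f(x)|$ changes its prediction at $x$ \cite{cisse,tsuzuku}. Anil, Lucas and Grosse \cite{anil} showed that such a ReLU network must be linear if its gradient has norm one almost everywhere. They proposed sorting activations as a remedy, and residual blocks were later used for the same purpose \cite{meunier}. Recently, however, plain ReLU networks were proved to approximate every $1$-Lipschitz map under the same constraint \cite{goujon,murari}. Any difference in approximation power is therefore a difference in cost, which leads to the question

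\begin{center}
\emph{``How much depth does certified robustness need, and how much of it is wasted by ReLU?''}
\end{center}

We answer both parts. The starting point is an inequality that holds for all weights, trained or not: the squared norms of the parts removed by the ReLUs sum to at most one over the \emph{whole} network. In the backward pass, this gives a deterministic counterpart of the separability theorem of \cite{zhang}. In the forward pass, it allows $L$ layers to be executed in about $\sqrt L$ steps without losing the certificate.

The results are as follows.
\begin{itemize}
\item Every normalized ReLU network of depth $L$ can be compressed into a normalized sorting or residual network of depth $O(\sqrt L)$ and polynomial size (Theorem~\ref{thm:compress}). Together with a converse, this shows that for every target the least ReLU depth is the square of the least sorting depth, up to a slack in accuracy and constants depending only on that slack (Theorem~\ref{thm:law}).
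\item On any $n$ points, a nearly optimal radius can be certified at sorting depth $O(\sqrt n)$ and at ReLU depth $O(n)$ (Theorem~\ref{thm:upper}). Randomly labelled data show that both exponents are optimal at every width (Theorem~\ref{thm:lower}).
\item For arbitrary normalized weights, the adversarial noises of a depth-$L$ ReLU network are linearly separable whenever its squared gradient norms exceed $1-1/(L+1)$. The order $1/L$ is optimal (Proposition~\ref{prop:noise}).
\end{itemize}

\subsection{Related work}

Near-linearity explains gradient attacks on random networks \cite{bartlett,montanari} as well as the separability found in \cite{zhang}. The law of robustness \cite{bubeck} bounds from below the number of parameters of a Lipschitz interpolant. Our lower bounds concern depth and allow any number of parameters.

Whether sorting networks are universal under the spectral norm was asked in \cite{anil}; see also \cite{neumayer}. Goujon \cite{goujon} proved universality for ReLU networks. Murari, Furuya and Sch\"onlieb \cite{murari} proved it for ReLU, sorting and residual networks, with depth $O(\epsilon^{-(d+2)})$ for the last two in dimension $d$. Corollary~\ref{cor:ball} lowers this exponent to $d/2+2$. The preprint \cite{depthbounds} studies depth in the same model, for targets that include the absolute value. Thus it is known that ReLU layers can imitate sorting, and Theorem~\ref{thm:expand} only records the quantitative form we need. The main contributions here are the compression in the opposite direction and the sharp exponents.

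Several tools come from elsewhere. Lemma~\ref{lem:feedback} is a nonlinear version of the catalyst construction for quantum algorithms due to Belovs and Yolcu \cite{by} and Belovs, Jeffery and Yolcu \cite{bjy}. Theorem~\ref{thm:law} parallels the theorem of Lin and Lin \cite{lin} that bomb query complexity is the square of quantum query complexity, and its easy direction uses the same Zeno effect. The change of variables in the compression is Minty's \cite{minty}. It underlies Peaceman--Rachford splitting, which has been applied to equilibrium networks \cite{winston,revay}. The lower bound combines an approximate form of the Beurling--Deny contraction principle \cite{bd} with the PAC-Bayes margin argument of \cite{langford}.

\section{Problem Setup and Notations}

A \emph{normalized network} of depth $L\ge0$ is a map $f:\R^d\to\R^m$ given by
\begin{equation}\label{eq:net}
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma_l(z_l)\quad(1\le l\le L),\qquad f(x)=W_{L+1}h_L+b_{L+1},
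\end{equation}
where $\norm{W_l}\le1$ and $\sigma_l$ applies a $1$-Lipschitz function to each coordinate. Different neurons may use different functions. Widths and biases are arbitrary. We call $f$ a \emph{ReLU network} if all activations are $\relu(s)=\max(s,0)$, a \emph{monotone network} if all are nondecreasing, and a \emph{folding network} if each is $s\mapsto|s|$ or the identity.

Folding networks describe both of the usual replacements for ReLU, at the same depth.
\begin{itemize}
\item The sorting activation $\mathrm{MaxMin}(s,t)=(\max(s,t),\min(s,t))$ equals $O\circ(\mathrm{id},|\cdot|)\circ O$ for the orthogonal map $O(s,t)=(s+t,s-t)/\sqrt2$. Conversely, padding with zeros turns a folding layer into a MaxMin layer of twice the width.
\item The residual block $x-2W^\top\relu(Wx+b)$ with $\norm W\le1$ is a folding layer. Indeed, apply the isometry $Ux=(Wx,(I-W^\top W)^{1/2}x)$, then $s\mapsto-|s+b|-b$ on the first block, then $U^\top$. Conversely, $|s|=s+2\relu(-s)$ is such a block.
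\end{itemize}

We often \emph{center} a network by subtracting from every $z_l$, every $h_l$ and the output their values at $x=0$. This shifts the argument and the value of each activation. A centered network has no biases, and it satisfies $\sigma_l(0)=0$ and $\norm{h_l}\le\norm{z_l}\le\norm x$.

\begin{definition}[Required depth]
Let $F$ map a subset of the unit ball of $\R^d$ to $\R^m$. Then $\Dep_{\relu}(F,\epsilon)$ is the least depth of a normalized ReLU network $f$ with $\sup_x\norm{f(x)-F(x)}\le\epsilon$, or $\infty$ if there is none. We define $\Dep_{\rm fold}$, $\Dep_{\rm mono}$ and $\Dep_{\rm all}$ in the same way for folding, monotone and all normalized networks.
\end{definition}

For a dataset $\{(x_i,y_i)\}_{i\in[n]}$ with both labels $y_i\in\{\pm1\}$ present, the \emph{certified radius} of a scalar normalized network is $\min_iy_if(x_i)$. Let $\gamma^*$ be half the least distance between points with opposite labels. No classifier is robust at all the data points with a radius above $\gamma^*$.

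\textbf{Notations.} We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix. An \emph{affine contraction} is an affine map whose linear part has norm at most one. Logarithms are natural.

\section{Provable Square-Root Law of Depth}

Our main result compares the architectures one target at a time.

\begin{theorem}\label{thm:law}
For every $F$ and all $0<\delta\le\min(\epsilon,1)$,
\[
\delta^4\,\Dep_{\rm fold}(F,\epsilon+\delta)^2\ \le\ \Dep_{\relu}(F,\epsilon)\ \le\ \frac6\delta\,\Dep_{\rm fold}(F,\epsilon-\delta)^2 .
\]
The same inequalities hold with $\Dep_{\rm all}$ in place of $\Dep_{\rm fold}$ and $\Dep_{\rm mono}$ in place of $\Dep_{\relu}$.
\end{theorem}

The left inequality is immediate from Theorem~\ref{thm:compress}, and the right one from Theorem~\ref{thm:expand}. (At depth zero all four classes coincide.) We prove these two theorems and then turn to adversarial noises.

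\subsection{From ReLU to Folding}

\begin{theorem}\label{thm:compress}
Let $f$ be a normalized monotone network of depth $L\ge1$ with $N$ neurons, and let $\delta>0$. There is a normalized network $g$ of depth at most $\sqrt L/\delta^2$ and width at most $d+m+N$ such that
\[
\norm{g(x)-f(x)}\le\delta\norm x\qquad\text{for all }x\in\R^d.
\]
If $f$ is a ReLU network, then $g$ is a folding network.
\end{theorem}

The plan is to place all the neurons of $f$ in a single layer that feeds back into itself. The following lemma removes the feedback. Its cost is the squared norm of the circulating signal, whatever the number of neurons.

\begin{lemma}\label{lem:feedback}
Let $S:\R^d\times\R^N\to\R^m\times\R^N$ be an affine contraction, let $\tau:\R^N\to\R^N$ be coordinatewise $1$-Lipschitz, and let $K\ge1$ be an integer. There is a normalized network $g$ of depth $K-1$ and width $d+m+N$ such that, for all $x,o,a$,
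\begin{equation}\label{eq:fixed}
S(x,\tau(a))=(o,a)\qquad\Longrightarrow\qquad\norm{g(x)-o}\le\norm a/\sqrt K .
\end{equation}
If each coordinate of $\tau$ has the form $|s-\beta|+\beta'$, then $g$ is a folding network.
\end{lemma}

\begin{proof}
Put $a_0=0$ and $(o_k,a_k)=S(x,\tau(a_{k-1}))$, and define $g(x)=\frac1K\sum_{k=1}^Ko_k$. If $S(x,\tau(a))=(o,a)$, then
\[
\norm{o_k-o}^2+\norm{a_k-a}^2\le\norm{\tau(a_{k-1})-\tau(a)}^2\le\norm{a_{k-1}-a}^2 .
\]
Summing gives $\sum_k\norm{o_k-o}^2\le\norm a^2$, and (\ref{eq:fixed}) follows by convexity.

It remains to compute $g$ with normalized weights. Let $\alpha_k=\sqrt{1-k/K}$, $u_0=0$ and $u_k=(o_1+\dots+o_k)/\sqrt{kK}$. The preactivation of layer $k$ will be $(\alpha_kx,\,u_k,\,a_k/\sqrt K)$. The activation is the identity on the first two blocks and $s\mapsto\tau(\sqrt Ks)/\sqrt K$ on the third. We pass from $(\alpha_{k-1}x,\,u_{k-1},\,\tau(a_{k-1})/\sqrt K)$ to the preactivation of layer $k$ by composing three affine contractions.
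\begin{enumerate}
\item Split $\alpha_{k-1}x$ into $(\alpha_kx,\,x/\sqrt K)$. This is an isometry because $\alpha_{k-1}^2=\alpha_k^2+1/K$.
\item Map $(x,\tau(a_{k-1}))/\sqrt K$ to $(o_k,a_k)/\sqrt K$. This map has the same linear part as $S$.
\item Form $u_k=\sqrt{1-1/k}\;u_{k-1}+\sqrt{1/k}\;(o_k/\sqrt K)$. This map has norm one.
\end{enumerate}
For $k=1$, the constants $u_0$ and $\tau(a_0)$ are supplied as biases. For $k=K$, we output $u_K=g(x)$ with no further activation. Finally, the form $|s-\beta|+\beta'$ is preserved by the rescaling, and the shifts are absorbed into biases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
We may assume that $f$ is centered, and add $f(0)$ back at the end. Let $c=L^{1/4}$.

\emph{The linear part.} For arbitrary $x\in\R^d$ and $q=(q_1,\dots,q_L)\in\R^N$, define
\[
h_0=x,\qquad h_l=W_lh_{l-1}-q_l,\qquad h=(h_1,\dots,h_L),\qquad o=W_{L+1}h_L .
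\]
We have $\norm{h_l+q_l}^2\le\norm{h_{l-1}}^2$. Expanding and summing over $l$ gives
\begin{equation}\label{eq:budget}
\norm o^2+2\ip{h,q}+\norm q^2\le\norm x^2 .
\end{equation}
Set $a^\pm=(h/c\pm cq)/\sqrt2$. Then $\norm{a^+}^2-\norm{a^-}^2=2\ip{h,q}$, so
\[
\norm o^2+\norm{a^+}^2\le\norm x^2+\norm{a^-}^2 .
\]
All these vectors are linear in $(x,q)$. Hence $(x,a^-)\mapsto(o,a^+)$ is a well-defined linear contraction on the subspace of attainable pairs $(x,a^-)$. Let $S$ be its composition with the orthogonal projection onto that subspace.

\emph{The activations.} Consider a neuron with activation $\sigma$. Both $\sigma(s)$ and $s-\sigma(s)$ are nondecreasing. Define
\[
A^\pm(s)=\big(\sigma(s)/c\pm c\,(s-\sigma(s))\big)/\sqrt2 .
\]
Then $A^+$ is an increasing bijection of $\R$, and $|A^-(s)-A^-(s')|\le|A^+(s)-A^+(s')|$. So $A^-\circ(A^+)^{-1}$ is $1$-Lipschitz, and we take it as the corresponding coordinate of $\tau$. If $\sigma$ is a shifted ReLU, then $\sigma(s)$ is constant to the left of the kink and $s-\sigma(s)$ is constant to the right. In that case the coordinate of $\tau$ has slope $-1$ and then slope $+1$, so it is a shifted absolute value.

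\emph{The size of the signal.} Given $x$, take $q_l=z_l-\sigma_l(z_l)$ from the actual forward pass of $f$. Then $h$ lists the hidden values, $o=f(x)$ and $a^-=\tau(a^+)$. Therefore
\[
S(x,\tau(a^+))=(f(x),a^+).
\]
We have $\norm h^2\le L\norm x^2$. Monotonicity and $\sigma_l(0)=0$ give $\ip{h,q}\ge0$. Since $c\ge1$, inequality (\ref{eq:budget}) yields
\[
\norm{a^+}^2\le\frac12\Big(\frac{\norm h^2}{c^2}+c^2\big(\norm q^2+2\ip{h,q}\big)\Big)\le\frac12\Big(\frac L{c^2}+c^2\Big)\norm x^2=\sqrt L\,\norm x^2 .
\]
Now apply Lemma~\ref{lem:feedback} with $K=\lceil\sqrt L/\delta^2\rceil$.
\end{proof}

\begin{remark}
The theorem also reduces the depth of ordinary ReLU networks. If the spectral norms of $f$ have product $B>0$, then $f/B$ can be written as a normalized network, by homogeneity. A folding neuron is a linear combination of two ReLUs. Hence an unconstrained ReLU network of depth at most $\sqrt L/\delta^2$ and width $2(d+m+N)$ approximates $f$ within $\delta B\norm x$.
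\end{remark}

\subsection{From Folding to ReLU}

\begin{theorem}\label{thm:expand}
Let $g$ be a normalized network of depth $K\ge1$, and let $0<\delta\le1$. There is a normalized monotone network $f$ of depth at most $6K^2/\delta$ and at most twice the width such that $\norm{f(x)-g(x)}\le\delta\norm x$ on the unit ball. If $g$ is a folding network, then $f$ can be taken to be a ReLU network.
\end{theorem}

\begin{proof}
Center $g$, and put $J=\lceil5K/\delta\rceil$, $\theta=\pi/J$ and $r=\cos\theta$. For a neuron with activation $\tau$, the functions $p(s)=(s+\tau(s))/2$ and $q(s)=(s-\tau(s))/2$ are nondecreasing. With $e_k=(\cos k\theta,\sin k\theta)$, define
\[
\zeta_k=p(s)\,e_0+r^kq(s)\,e_k,\qquad 0\le k\le J .
\]
Thus $\zeta_0=(s,0)$ and $\zeta_J=(p(s)-r^Jq(s),0)$.

One monotone layer maps $\zeta_{k-1}$ to $\zeta_k$. Indeed, the two vectors have the same coordinate along $e_k$. Their coordinates along $(\sin k\theta,-\cos k\theta)$ are
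\[
p(s)\sin k\theta+r^{k-1}q(s)\sin\theta\qquad\text{and}\qquad p(s)\sin k\theta .
\]
Both summands on the left are nondecreasing in $s$. So the right-hand quantity is a nondecreasing $1$-Lipschitz function of the left-hand one.

If $\tau$ is a shifted absolute value, then up to additive constants $p=\max(s-\beta,0)$ and $q=\min(s-\beta,0)$, so this function is a shifted ReLU. The identity is also a shifted ReLU on any bounded set. This handles the coordinate along $e_k$ and the identity neurons of $g$.

We have thus replaced $\tau=p-q$ by the $1$-Lipschitz function $p-r^Jq$, using $J$ layers. The two differ by at most $(1-r^J)|s|\le\pi^2|s|/(2J)\le5|s|/J$. Every layer is $1$-Lipschitz and every preactivation vector of $g$ has norm at most $\norm x$. Hence the total error is at most $5K\norm x/J\le\delta\norm x$. The depth is $KJ\le6K^2/\delta$.
\end{proof}

\subsection{Linear Separability for Arbitrary Weights}

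For a loss $\ell(yf(x))$ with $\ell'<0$, the one-step adversarial noise is $\xi_i=\ell'(y_if(x_i))\,y_i\nabla f(x_i)$, where the gradient is computed by backpropagation. As in \cite{zhang}, a vector $w$ \emph{separates} the noises if $\ip{w,y_i\xi_i}>0$ for all $i$. The backward form of (\ref{eq:budget}) shows that the separator of \cite{zhang} works without any randomness when the certificate is nearly tight. It also quantifies Theorem~1 of \cite{anil} for ReLU.

\begin{proposition}\label{prop:noise}
Let $f$ be a scalar normalized ReLU network of depth $L$, and let $v=W_1^\top\cdots W_{L+1}^\top$. If $\norm{\nabla f(x_i)}^2>1-1/(L+1)$ for all $i$, then $-v$ separates the adversarial noises.
\end{proposition}

\begin{proof}
Fix $x=x_i$ and let $D_l$ be the diagonal matrix indicating the active neurons of layer $l$. Put $u_L=W_{L+1}^\top$ and $u_{l-1}=W_l^\top D_lu_l$, so that $u_0=\nabla f(x)$. Then
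\[
v-u_0=\sum_{l=1}^LW_1^\top\cdots W_l^\top(I-D_l)u_l,\qquad\norm{(I-D_l)u_l}^2\le\norm{u_l}^2-\norm{u_{l-1}}^2 .
\]
By Cauchy--Schwarz, $\norm{v-u_0}^2\le L(1-\norm{u_0}^2)<\norm{u_0}^2$. Hence $\ip{v,u_0}>0$, and $y_i\xi_i$ is a negative multiple of $u_0$.
\end{proof}

The order $1/L$ is optimal. For $L\ge5$, the construction in Theorem~\ref{thm:expand} with $\tau(s)=|s|$ and $J=L$ has slopes $1$ and $-r^L$, where $r^{2L}\ge1-10/L$. Its noises at $x=\pm1/2$ are not separable.

\section{The Square-Root Law on Finite Datasets}

Theorem~\ref{thm:law} compares two depths. We now find how large they are on a dataset of size $n$.

\subsection{Depth That Suffices}

\begin{theorem}\label{thm:upper}
Let $F$ be a $1$-Lipschitz map from $n$ points of the unit ball to $\R^m$, and let $0<\epsilon\le1$. Then
\[
\Dep_{\rm fold}(F,\epsilon)\le\sqrt n/\epsilon^2\qquad\text{and}\qquad\Dep_{\relu}(F,\epsilon)\le192\,n/\epsilon^5,
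\]
with width at most $2(d+m+n)$. In particular, these depths suffice to certify the radius $\gamma^*-\epsilon$ on any labelled set of $n$ points in the unit ball.
\end{theorem}

\begin{proof}
Let $\Delta_{ij}=\norm{x_i-x_j}^2-\norm{F(x_i)-F(x_j)}^2\in[0,4]$. Define $a_i\in\R^n$ by
\[
a_i(i)=-\frac{n^{1/4}}{\sqrt2},\qquad a_i(j)=\frac{\Delta_{ij}}{4\sqrt2\,n^{1/4}}\quad(j\ne i).
\]
Then $\norm{a_i}^2\le\sqrt n$. For real $s,t$, the quantity $(s-t)^2-(|s|-|t|)^2$ equals $4|st|$ if $st<0$, and $0$ otherwise. The vectors $a_i$ and $a_j$ can have opposite signs only in coordinates $i$ and $j$, and each of these contributes $\Delta_{ij}/2$. Hence
\[
\norm{x_i-x_j}^2+\big\lVert\,|a_i|-|a_j|\,\big\rVert^2=\norm{F(x_i)-F(x_j)}^2+\norm{a_i-a_j}^2 .
\]
So the map $(x_i,|a_i|)\mapsto(F(x_i),a_i)$ preserves distances, and it extends to an affine isometry on the affine hull of its domain. Composing with the orthogonal projection onto that hull gives an affine contraction $S$.

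Lemma~\ref{lem:feedback} with $\tau=|\cdot|$ and $K=\lceil\sqrt n/\epsilon^2\rceil$ proves the first bound. For the second, use accuracy $\epsilon/2$ and then Theorem~\ref{thm:expand} with $\delta=\epsilon/2$. For the last statement, take $F(x_i)=\gamma^*y_i$.
\end{proof}

Applying the theorem to an $\epsilon$-net of size at most $(3/\epsilon)^d$ gives the following.

\begin{corollary}\label{cor:ball}
For $0<\epsilon\le1$, every $1$-Lipschitz map $F$ on the unit ball of $\R^d$ satisfies $\Dep_{\rm fold}(F,3\epsilon)\le3^{d/2}\epsilon^{-(d/2+2)}$.
\end{corollary}

\subsection{Depth That Is Necessary}

\begin{theorem}\label{thm:lower}
For every $\beta\in(0,1)$ there are $\epsilon,C>0$ such that, for all large $n$, the following holds in some dimension $d\le C\log n$. Draw $x_1,\dots,x_n$ uniformly from $\{\pm1/\sqrt d\}^d$ and $y_1,\dots,y_n$ uniformly from $\{\pm1\}$, all independently. With probability at least $1-3/n$, every normalized network with certified radius at least $\gamma^*-\epsilon$ has depth at least $n^{1/2-\beta}$, and every monotone one has depth at least $n^{1-\beta}$.
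\end{theorem}

We construct an energy that a linear layer cannot increase and that an activation layer can increase by only about $n^{-1/2}$. A nearly optimal radius will require it to grow by a constant.

Fix $t\in(0,1)$, $\kappa\in(0,1/10]$ and an integer $1\le k\le d$. Let $\mu$ be the uniform measure on pairs $(x,y)$, and $\mu_n$ the empirical measure. For functions we write $\ip{\cdot,\cdot}$ and $\norm\cdot$ in $L^2(\mu)$, and $\ip{\cdot,\cdot}_n$ and $\norm\cdot_n$ for the empirical versions. A function on the sample is a vector in $\R^n$.

Let $T$ be the Markov operator that flips $y$ and independently flips each coordinate of $x$ with probability $(1-t)/2$. Put $\chi_I=\prod_{j\in I}(\sqrt d\,x(j))$ for $I\subseteq[d]$. The functions $\chi_I$ and $y\chi_I$ form an orthonormal eigenbasis of $T$, with eigenvalues $t^{|I|}$ and $-t^{|I|}$. Let $\mathcal B$ be the set of these functions with $|I|\le k$. Write $V$ for its span, $\nu=|\mathcal B|$, and $\Pi$ for the orthogonal projection onto $V$. Put
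\[
H^2=2\sum_{j\le k}\binom djt^{2j},\qquad\eta=t^k+H^2\sqrt{\frac{20\log n}{\kappa n}},\qquad\lambda=\frac{1+\kappa}{1-2\kappa}\le1+4\kappa .
\]
For functions $u,v$ on the sample, define
\[
g_u=\sum_{\psi\in\mathcal B}\ip{u,\psi}_n\,\psi,\qquad\Lambda(u,v)=\ip{g_u,Tg_v},\qquad Q(u,v)=\lambda\ip{u,v}_n-\Lambda(u,v),
\]
and write $Q(u)=Q(u,u)$. Note that $\ip{g_u,w}=\ip{u,\Pi w}_n$ for $w\in L^2(\mu)$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:markov}
Let $n\ge3$. With probability at least $1-1/n-2\nu e^{-\kappa^2n/(3\nu)}$, both of the following hold.
\begin{enumerate}
\item[(i)] The matrix $(\ip{\psi,\psi'}_n)_{\psi,\psi'\in\mathcal B}$ is within $\kappa$ of the identity in spectral norm.
\item[(ii)] For every $h\in\R^n$ and every $1$-Lipschitz $\sigma$ with $\sigma(0)=0$,
\[
Q(\sigma\circ h)\le Q(h)+\omega\norm h_n^2,\qquad\text{where }\omega=128\,\eta\,(1+\log n)/\kappa .
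\]
\end{enumerate}
\end{lemma}

Part (i) implies
\begin{equation}\label{eq:gram}
\norm{g_u}^2\le(1+\kappa)\norm u_n^2\qquad\text{and}\qquad\norm{g_\psi-\psi}\le\kappa\quad(\psi\in\mathcal B).
\end{equation}
Hence $Q$ is positive semidefinite, and $|\Lambda(\psi,\psi)-\ip{\psi,T\psi}|\le3\kappa$ for $\psi\in\mathcal B$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work on the event of Lemma~\ref{lem:markov}. Let $f$ be a normalized network of depth $L$ with certified radius $\gamma>0$, and let $\bar f=f-f(0)$ be its centered version.

\emph{Growth of the energy.} Regard each neuron as a function on the sample, and define the energy of a layer as the sum of $Q$ over its neurons. The input has energy
\[
\frac1d\sum_jQ(\chi_{\{j\}})\le\lambda-t+3\kappa\le1-t+7\kappa .
\]
The energy is the trace of a positive semidefinite Gram matrix $G$. A weight matrix replaces $G$ by $WGW^\top$, which does not increase the trace. The preactivations of a layer have $\norm\cdot_n^2$ summing to at most one, so by (ii) an activation layer adds at most $\omega$. Thus $Q(\bar f)\le1-t+7\kappa+L\omega$.

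\emph{Energy of the output.} By (i), $|\ip{1,y}_n|\le\kappa$, so both labels occur. Then $f$ takes both signs on the unit sphere, and $|f(0)|\le1$. Therefore $\bar\gamma=\ip{\bar f,y}_n$ satisfies $\bar\gamma\ge\gamma-\kappa$ and $|\bar\gamma|\le\norm{\bar f}_n\le1$. Since $Ty=-y$, (\ref{eq:gram}) gives
\[
|Q(\bar f,y)-(\lambda+1)\bar\gamma|\le2\kappa\qquad\text{and}\qquad Q(y)\le\lambda+1+3\kappa .
\]
Expanding $Q(\bar f-\bar\gamma y)\ge0$, we obtain $Q(\bar f)\ge2\bar\gamma^2-7\kappa\ge2\gamma^2-13\kappa$. Altogether,
\begin{equation}\label{eq:main}
2\gamma^2\le1-t+20\kappa+L\omega .
\end{equation}

\emph{Choice of parameters.} For an integer $M$, set
\[
\rho=\sqrt{\frac{12\log(3M)}M},\qquad\alpha=\frac{\log(144\log(3M))}{\log(3M)} .
\]
Fix $M$ so large that $\rho<1/2$ and $\alpha<\beta/4$. Take
\[
k=\Big\lfloor\frac{\log n}{\log(3M)}\Big\rfloor,\qquad d=Mk,\qquad t=2\rho,\qquad\kappa=\frac\rho{100},\qquad\epsilon=\frac\rho{40}.
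\]
Then $\nu\le2(eM)^k$, so $n/\nu\ge(3/e)^k/2$ grows like a power of $n$. Hence Lemma~\ref{lem:markov} fails with probability at most $2/n$ for large $n$. Also $\rho^2d/2\ge3\log n$. By Hoeffding's inequality, with probability at least $1-1/n$ all pairs $i\ne j$ satisfy $\ip{x_i,x_j}\le\rho$. In that case $1-\rho\le2(\gamma^*)^2\le2$.

Since $t^2M=48\log(3M)\ge1$ and $(3M)^k\le n<(3M)^{k+1}$, we have
\[
H^2\le2\sum_{j\le k}\frac{(t^2Mk)^j}{j!}\le2(et^2M)^k\le2n^\alpha,\qquad
t^{2k}=\Big(\frac{144\log(3M)}{3M}\Big)^k\le3M\,n^{\alpha-1}.
\]
Thus $\omega\le C_M\,n^{\alpha-1/2}(\log n)^{3/2}$ for a constant $C_M$.

If $\gamma\ge\gamma^*-2\epsilon$, then $2\gamma^2\ge1-\rho-8\epsilon=1-1.2\rho$. Now (\ref{eq:main}) gives $L\omega\ge0.6\rho$, so $L\ge n^{1/2-\beta/3}$ for large $n$. This proves the first claim.

Finally, let $f$ be monotone, with depth $L$ and certified radius at least $\gamma^*-\epsilon$. Theorem~\ref{thm:compress} gives a normalized network of depth at most $\sqrt L/\epsilon^2$ with certified radius at least $\gamma^*-2\epsilon$. Hence $L\ge\epsilon^4n^{1-2\beta/3}\ge n^{1-\beta}$ for large $n$.
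\end{proof}

\section{Discussion and Conclusion}

A normalized ReLU network has one budget for nonlinearity, shared by all its layers. This budget makes adversarial noises linearly separable when the certificate is nearly tight, and it makes the network quadratically deeper than a sorting or residual network for the same task. In the worst case on $n$ points, no other coordinatewise activation improves on the exponent achieved by sorting.

The results have three limitations. They concern representation, and do not say which networks gradient descent finds. The compression trades depth for width, so it does not reduce the number of neurons. The exponents in Theorem~\ref{thm:lower} are approached as the tolerance $\epsilon$ becomes small, and we have not determined the best exponent for a given $\epsilon$, or the best dependence on $\delta$ in Theorem~\ref{thm:compress}.

\appendix
\section{Proof of Lemma \ref{lem:markov}}\label{app}

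We use the following case of the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. If $X_1,\dots,X_n\in\R^\nu$ are independent, $\E X_iX_i^\top=I$ and $\norm{X_i}^2\le\nu$, then for $0<\kappa<1$,
\[
\mathbb P\Big\{\Big\lVert\frac1n\sum_iX_iX_i^\top-I\Big\rVert>\kappa\Big\}\le2\nu e^{-\kappa^2n/(3\nu)} .
\]
Taking $X_i=(\psi(x_i,y_i))_{\psi\in\mathcal B}$ proves (i). We prove (ii) in three steps.

\subsection{A Uniform Margin Bound}

\begin{lemma}\label{lem:margin}
With probability at least $1-1/n$, for all $g\in V$, $\theta\ge0$ and $s>0$,
\[
\mu_n(Tg>\theta+s)\le(1+\kappa)\,\mu(Tg>\theta)+\eta^2\norm g^2/s^2 .
\]
\end{lemma}

\begin{proof}
For $z=(x,y)$, the vector $\phi(z)=(T\psi(z))_{\psi\in\mathcal B}/H$ has norm one. If $\hat g$ is the coefficient vector of $g\in V$, then $Tg(z)=H\ip{\hat g,\phi(z)}$. For $\zeta\in\R^\nu$, put
\[
E_\zeta=\{z:\ip{\zeta,\phi(z)}>0\},\qquad Z(\zeta)=n\kappa\big(\mu_n(E_\zeta)-(1+\kappa)\mu(E_\zeta)\big).
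\]
Since $e^\kappa-1\le\kappa(1+\kappa)$, the expectation of $e^{Z(\zeta)}$ over the sample is at most one. By Markov's inequality, $\E_{\zeta\sim\mathcal N(0,I)}e^{Z(\zeta)}\le n$ with probability at least $1-1/n$. On this event, a change of measure and Jensen's inequality give
\begin{equation}\label{eq:pac}
\E_{\zeta\sim\mathcal N(w,I)}Z(\zeta)\le\norm w^2/2+\log n\qquad\text{for all }w\in\R^\nu .
\end{equation}

Because $|Tg|\le H\norm g$, we may assume $\theta+s\le H\norm g$. Then $g'=g-\theta-s/2$ has norm at most $2H\norm g$. Let $A=\sqrt{2\log n}$, and let $w$ be $2AH/s$ times the coefficient vector of $g'$. Then $\ip{w,\phi}\ge A$ where $Tg>\theta+s$, and $\ip{w,\phi}\le-A$ where $Tg\le\theta$. A standard Gaussian exceeds $A$ with probability at most $1/n$, so (\ref{eq:pac}) yields
\[
\mu_n(Tg>\theta+s)\le(1+\kappa)\mu(Tg>\theta)+\frac3n+\Big(\frac{16H^4\norm g^2}{s^2}+1\Big)\frac{\log n}{\kappa n}.
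\]
Since $H^4\norm g^2/s^2\ge1$, the last two terms sum to at most $20H^4\norm g^2\log n/(\kappa ns^2)\le\eta^2\norm g^2/s^2$.
\end{proof}

\subsection{Indicator Functions}

Assume (i) and the conclusion of Lemma~\ref{lem:margin}, and put $\eta'=4\eta/\kappa$. We claim that all $B,C\subseteq[n]$, with $b=|B|/n$ and $c=|C|/n$, satisfy
\begin{equation}\label{eq:rect}
-8\eta'\sqrt{bc}\ \le\ \Lambda(1_B,1_C)\ \le\ \lambda b+8\eta'\sqrt{bc}.
\end{equation}
We use the elementary facts
\begin{equation}\label{eq:int}
\ip{u,1_C}_n\le\int_0^\infty\min\big(c,\mu_n(u>s)\big)\,ds,\qquad\int_0^\infty\min(c,a^2/s^2)\,ds=2a\sqrt c\quad(a\ge0).
\end{equation}

Let $E$ be a set with $\mu(E)=p$, and put $R=T\Pi1_E$ and $R^*=T1_E$. The function $R^*$ is nonnegative with mean $p$. Moreover $\norm{R-R^*}\le t^k\sqrt p$ and $\norm{\Pi1_E}^2\le p$. Lemma~\ref{lem:margin} and Chebyshev's inequality give, for either sign,
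\begin{align*}
\mu_n(\pm R>s)&\le(1+\kappa)\,\mu\big(\pm R>(1-\kappa)s\big)+\frac{\eta^2p}{\kappa^2s^2}\\
&\le(1+\kappa)\,\mu\big(\pm R^*>(1-2\kappa)s\big)+\frac{3\eta^2p}{\kappa^2s^2}.
\end{align*}
The first term of the last line integrates over $s>0$ to $\lambda p$ for the plus sign and to zero for the minus sign. Let $P=Tg_{1_C}$, so that $\ip{P,1_E}=\ip{R,1_C}_n$. By (\ref{eq:int}),
\[
-\eta'\sqrt{pc}\ \le\ \ip{P,1_E}\ \le\ \lambda p+\eta'\sqrt{pc}\qquad\text{for every }E .
\]
Choosing $E=\{P>\lambda+s\}$ and $E=\{-P>s\}$ shows that both sets have $\mu$-measure at most $\eta'^2c/s^2$.

By (\ref{eq:gram}), $\norm{g_{1_C}}^2\le2c$. A second application of Lemma~\ref{lem:margin} therefore bounds both $\mu_n(P>\lambda+2s)$ and $\mu_n(-P>2s)$ by $4\eta'^2c/s^2$. Now apply (\ref{eq:int}) to $P-\lambda$ and to $-P$, with $B$ in place of $C$. Since $\Lambda(1_B,1_C)=\ip{P,1_B}_n$, this proves (\ref{eq:rect}).

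\subsection{Arbitrary Activations}

By (\ref{eq:rect}) and the symmetry of $\Lambda$, we have $Q(1_B,1_C)\ge-8\eta'\sqrt{bc}$ when $B$ and $C$ are nested, and $Q(1_B,-1_C)\ge-8\eta'\sqrt{bc}$ when they are disjoint.

Put $u=h+\sigma\circ h$ and $v=h-\sigma\circ h$, so that $Q(h)-Q(\sigma\circ h)=Q(u,v)$. Both $u$ and $v$ are nondecreasing functions of $h$ that vanish where $h=0$. Thus, for $s,s'>0$, the sets $\{\pm u>s\}$ and $\{\pm v>s'\}$ are nested if the two signs agree and disjoint if they differ. Write $u=\int_0^\infty(1_{\{u>s\}}-1_{\{-u>s\}})\,ds$, and likewise for $v$. By bilinearity,
\[
Q(u,v)\ge-8\eta'\,\Gamma(u)\Gamma(v),\qquad\text{where}\quad\Gamma(u)=\int_0^\infty\Big(\sqrt{\mu_n(u>s)}+\sqrt{\mu_n(-u>s)}\Big)ds .
\]
For a nonnegative $w$ with values $w_1\ge\dots\ge w_n$, Cauchy--Schwarz gives
\[
\int_0^\infty\sqrt{\mu_n(w>s)}\,ds=\sum_{i=1}^nw_i\,\frac{\sqrt i-\sqrt{i-1}}{\sqrt n}\le\sqrt{1+\log n}\;\norm w_n .
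\]
Hence $\Gamma(u)\le\sqrt{2(1+\log n)}\,\norm u_n$, and the same holds for $v$. Finally,
\[
\norm u_n\norm v_n\le\norm h_n^2+\norm{\sigma\circ h}_n^2\le2\norm h_n^2 .
\]
Therefore $Q(u,v)\ge-32\eta'(1+\log n)\norm h_n^2=-\omega\norm h_n^2$, which is (ii). \qed

\end{document}
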